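# Deciding in Polynomial Time Whether a Deterministic Automaton Has a Single Occurrence Regular Expression with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most content models in Relax NG schemas are single occurrence regular expressions with interleaving (SOIREs), but the known automaton-based inference algorithms reach only subclasses of them. We treat the whole class, with all operators nested freely. We prove that one can decide in polynomial time whether the language of a deterministic finite automaton (DFA) is defined by a SOIRE, and construct the SOIRE when it exists. For nondeterministic automata the decision problem is PSPACE-hard. Conversely, the minimal DFA of a SOIRE can be built in time polynomial in the sizes of the SOIRE and of that DFA. The proofs rest on an algorithm *GenSOIRE*, which recovers a SOIRE from its fragments on at most four letters, and on three testable conditions that characterize the iteration of a SOIRE. The same algorithm identifies SOIREs from positive examples in polynomial time and data.

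**Keywords:** XML · Regular expression · Interleaving · Finite automata · Language learning

## 1 Introduction

A schema for XML documents describes the children of each element by a regular expression. Many documents lack a valid schema [10], so these expressions have to be inferred. Gold [9] showed that regular languages cannot be identified from positive examples, and research has therefore concentrated on subclasses. The usual method builds an automaton and then translates it into a concise expression.

Without interleaving, this translation is well understood. Bex et al. [2] turn a single occurrence automaton (SOA) into an equivalent single occurrence expression whenever one exists. Freydenberger and Kötzing [7] compute such an expression that is *descriptive*, meaning that its language is inclusion-minimal in the class among those containing the sample. Brüggemann-Klein and Wood [5] decide in polynomial time whether a minimal DFA has a deterministic expression.

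Relax NG also offers the interleaving operator $\&$. Ciucanu and Staworko [6] learn unordered expressions without concatenation, and Peng and Chen [16] study expressions without union. Zhang et al. [18], whose paper is our starting point, infer chain expressions with interleaving from an SOA and the order relations between pairs of letters. They define the full single occurrence class, under the name ISORE, and leave automata for expressions with interleaving as future work. Li et al. [13] call this class SOIRE and report that it covers 93.24% of a large collection of Relax NG content models. Their inference algorithm also reaches only a subclass: for example, it never returns $(a\&b)^+$ [17].

The full class presents two difficulties. First, SOAs and order relations do not determine the language, since they coincide for $(a\&b)^+$ and $(a|b)^+$. Second, a candidate expression is hard to check. The standard automata for interleaving are nondeterministic and exponentially large [3], and equivalence of unrestricted expressions with interleaving is EXPSPACE-complete [14]. To our knowledge, no polynomial test for definability by a SOIRE was known.

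The contributions of this paper are the following.

1. We decide in polynomial time whether a DFA has an equivalent SOIRE, and construct one if so (Theorem 3).
2. We construct the minimal DFA of a SOIRE in time polynomial in input plus output size (Theorem 2). For ordinary regular expressions this is impossible unless P = PSPACE, because it would decide universality [15].
3. Both results use *GenSOIRE*, which recovers a SOIRE from fragments on at most four letters (Theorem 1). It also yields identification from positive examples in polynomial time and data in the sense of [6,11] (Theorem 4).

Several ideas come from earlier work. Splitting the alphabet recursively along graph components is the scheme of the Inductive Miner [12]. Order and co-occurrence constraints were used for a restricted class in [8], and projections in [18]. The identities in Lemma 1(c) extend those behind the star normal form [4]. Theorem 2 uses Angluin's algorithm [1] as a subroutine.

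Section 2 gives definitions and basic facts, and Sect. 3 presents *GenSOIRE*. Section 4 proves the results on automata and samples. Section 5 concludes.

## 2 Preliminaries

**Definition 1 (SOIRE).** The interleaving $X\&Y$ of two languages consists of all merges of a word of $X$ with a word of $Y$ that keep the order within each word. A *SOIRE* is an expression built from letters by $X|Y$, $X\cdot Y$, $X\&Y$, $X^+$ and $X^?$ in which no letter occurs twice. We write $X^*$ for $(X^+)^?$.

Allowing $\varepsilon$ as an operand adds only the language $\{\varepsilon\}$. The languages $\{\varepsilon\}$ and $\emptyset$ are trivial for our problems and are ignored as inputs.

We identify an expression with its language. The set of letters occurring in $X$ is $\Sigma(X)$, and $\pi_A$ erases all letters outside $A$. We write $X\approx Y$ if $X$ and $Y$ have the same nonempty words. A language $X$ is

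- *nullable* if $\varepsilon\in X$;
- *closed* if $XX\subseteq X$;
- *loose* if it is nullable and each of its letters is a word of $X$.

An *atom* of a closed language is a nonempty word of it that is not a product of two nonempty words of it. When a word of $K^+$ is factored into nonempty words of $K$, the factors are called *rounds*. Every atom of $K^+$ lies in $K$.

Write $a<_X b$ if $ab$ is a subsequence of a word of $X$; here $a=b$ is allowed. For a SOIRE $X$:

> (1) $a<_X b$ iff $a$ and $b$ lie below a common $+$, or their lowest common ancestor is an $\&$, or it is a concatenation with $a$ on the left.

A word *respects* a relation if all its subsequences of length two are in the relation.

**Lemma 1.** *Let $X,Y,P,Q$ be SOIREs with disjoint alphabets.*

(a) *$X$ consists of the words of $X^+$ that respect $<_X$. Hence $X$ is closed iff $a<_Xb$ for all $a,b\in\Sigma(X)$.*

(b) *A shortest word of $X$ containing a given letter repeats no letter. If $X$ is closed, this word is an atom.*

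(c) *If $Y$ is loose, it is closed under subsequences and $(X\&Y)^+=(X^+\&Y)^+$. If each of $P,Q$ is nullable or absent, then $(PXQ)^+=(PX^+Q)^+$. If $X$ and $Y$ are nullable, then $(XY)^+=(X|Y)^+$.*

(d) *For every alphabet $B$, the language $X\cap B^*$ is $\emptyset$, $\{\varepsilon\}$ or a SOIRE.*

*Proof.* (a) Use induction on $X$. Letters, $U^?$ and $U^+$ are immediate. Let $w\in X^+$ be nonempty and respect $<_X$. If $X=U|V$, then $w$ uses only one operand, to which the hypothesis applies. If $X$ is $UV$ or $U\&V$, the projections of $w$ lie in $U^+$ and $V^+$, hence in $U$ and $V$. For $UV$, moreover, no letter of $V$ precedes a letter of $U$.

(b) Such a word uses at most one round of each $+$. If it were a product of two nonempty words of $X$, one of them would be a shorter word containing the letter.

(c) By induction, if each letter of $Y$ is a word of $Y$, then $Y\cup\{\varepsilon\}$ is closed under subsequences. Indeed, the assumption passes to operands, it makes both operands of $\cdot$ or $\&$ nullable, and it makes an iteration contain all nonempty words. So for loose $Y$, cutting a word of $X^+\&Y$ between its $X$-rounds gives words of $X\&Y$. The other identities follow by choosing empty words.

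(d) Replace the letters outside $B$ by $\emptyset$ and simplify. ∎

**Definition 2 (Fragment).** For a SOIRE $X$ and a set $A$ meeting $\Sigma(X)$, define $X[A]$ as follows. Put $a[A]=a$, $(U^+)[A]=U[A]^+$ and $(U^?)[A]=U[A]^?$. For a binary operator, $(U\circ V)[A]=U[A]\circ V[A]$ if $A$ meets both operands. If $A$ meets only one, say $U$, the result is $U[A]$, except that it is $U[A]^?$ when $\circ$ is union and $V$ is nullable. We write $X[a,b]$ for $X[\{a,b\}]$, and so on.

Call an alphabet $B$ *sufficient* for $A$ in a language $L$ if every letter of $A$ occurs in some word of $L\cap B^*$.

**Lemma 2.** *If $\emptyset\ne A\subseteq\Sigma(X)$ and $B$ is an inclusion-minimal sufficient alphabet for $A$ in $X$, then $X[A]=\pi_A(X\cap B^*)$. In particular, fragments depend only on the language.*

*Proof.* Use induction. Unary operators do not affect sufficiency and commute with restriction and projection. Let $X=U\circ V$. If $A$ meets both operands, then $B$ is the union of minimal sufficient alphabets for the two.

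Suppose $A$ meets only $U$. Then $B\cap\Sigma(U)$ is minimal sufficient in $U$. For a union, $B$ has no letter of $V$, so $V$ contributes $V\cap\{\varepsilon\}$. For the other operators, $V\cap B^*$ is nonempty and projects to $\{\varepsilon\}$. ∎

**Lemma 3.** *Let $X$ be a SOIRE.*

(a) *We have $X\cap A^*\subseteq X[A]$ and $a\in X[a]$, and $<_{X[A]}$ is the restriction of $<_X$ to $A$. If $a<_Xb$, a word of $X[a,b]$ of length at most four witnesses this.*

(b) *If $X$ is not nullable, then $X[e]$ is not nullable for some letter $e$. Moreover, every letter $b$ has an* anchor*: a letter $e$, possibly $b$, that occurs in every word of $X[b,e]$.*

(c) *Every letter $c\in\Sigma(X)$ that is not a word of $X$ has a* partner*: a letter $d\neq c$ that occurs in every word of $X[c,d]$ containing $c$.*

*Proof.* (a) The first claims follow from Lemma 2, Definition 2 and (1). If $X[a,b]$ is closed, concatenate shortest words containing $a$ and $b$. Otherwise (1) gives $ab\in X[a,b]$.

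(b) For the first claim, descend through non-nullable operands to a letter. For the second, descend towards $b$. If we are about to enter a nullable operand, the operator is $\cdot$ or $\&$ and the other operand is not nullable. Take $e$ from that operand by the first claim. If this never happens, take $e=b$.

(c) Descend towards $c$ until the next operand has $c$ as a word. The operator is then $\cdot$ or $\&$, and the other operand is not nullable. Take $d$ from it by the first claim of (b). ∎

A *lock* of $Y$ is a pair $(y_1,y_2)$ of one of two kinds. Either $Y$ is not nullable, $y_1$ is a shortest word of $Y$ and $y_2=\varepsilon$. Or $y_1,y_2$ are nonempty and $y_1y_2$ is a shortest word of $Y$ containing some given letter.

**Lemma 4.** *Let $X,Y$ be SOIREs with disjoint alphabets.*

(a) *Let $X$ be non-nullable, let $b\in\Sigma(X)$ have anchor $e$, and let $x$ be a shortest word of $X[b,e]$ containing $b$. For $d\in\Sigma(Y)$ and $\circ\in\{\cdot,\&\}$, the word $xd$ is an atom of $(X[b,e]\circ Y[d])^+$, and $dx$ is an atom of $(Y[d]\circ X[b,e])^+$.*

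(b) *Let $(y_1,y_2)$ be a lock of $Y$ and $x\in\Sigma(X)^*$. Then $y_1xy_2\in(X\&Y)^+$ iff $x\in X$, and in that case the word is an atom.*

(c) *If $Y$ is not loose, it has a lock, and so does a fragment $Y[D]$. If $Y$ is not nullable, we can take $D=\{e\}$ with lock $(e,\varepsilon)$. Otherwise we can take $|D|=2$ and $|y_1|=|y_2|=1$.*

*Proof.* (a) Every round contains $e$, and these words contain it once.

(b) Consider any factorization into rounds. For a lock of the first kind, each round needs at least $|y_1|$ letters of $Y$. For the second kind, the round containing the given letter contains all of $y_1y_2$, including the first and last letters of the word. Either way there is only one round.

(c) Apply Lemma 3(b), or Lemma 3(c) together with Lemma 1(b). ∎

**Definition 3 (Table).** A set $A$ is *small* if $1\le|A|\le4$, and a word is *short* if its length is between 1 and 6. Let $L$ be any language. For small $A\subseteq\Sigma(L)$, obtain $B(A)$ from $\Sigma(L)$ by visiting the letters in a fixed order and deleting each one whose removal leaves a sufficient alphabet. The *table* of $L$ records $\Sigma(L)$, whether $L$ is nullable, and for each small $A$ the short words of $\pi_A(L\cap B(A)^*)$.

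By Lemma 2, the table of a SOIRE lists the short words of its small fragments.

## 3 Inference Algorithm GenSOIRE

Let $N$ be a SOIRE language with alphabet $\Sigma$, where $|\Sigma|\ge2$. We analyse $N$ in one of two *modes*.

- In *plain mode*, a *body* of $N$ is a SOIRE $s$ with $N\in\{s,s^?\}$, and $\prec$ denotes $<_N$.
- In *iterated mode*, which is available only for closed $N$, a *body* is a SOIRE $s$ with $N\in\{s^+,s^*\}$. Here $a\prec b$ means that $ab$ is a subsequence of a short atom of some small fragment of $N$.

The algorithm uses iterated mode exactly when $N$ is closed. Removing the outer unary operators from an expression for $N$ then gives a body of the form $U\circ V$. Plain mode for closed languages is needed only in the proof.

A word of a small fragment is *certified* if it is short and respects $\prec$. In plain mode all short words are certified, and in iterated mode all short atoms are.

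Let $\{A_1,A_2\}$ be a bipartition of a small set $A$. A *mix* of $w$ and $w'$ is a word with the same projection as $w$ on $A_1$ and the same projection as $w'$ on $A_2$. The bipartition is *admissible* if every short mix of two certified words of $N[A]$ lies in $N[A]$.

Distinct letters $d,e\in A$ are *tied through $A$* if every word of $N[A]$ containing $d$ contains $e$, and $N[A]$ has a one-letter word $f\ne e$. We define three undirected graphs on $\Sigma$. Distinct letters $a,b$ are

- *$\&$-linked* if some small $A$ contains both and no admissible bipartition of $A$ separates them;
- *$|$-linked* if $a\prec b$ or $b\prec a$;
- *$\cdot$-linked* if they are tied, or if both or neither of $a\prec b$ and $b\prec a$ hold.

These graphs and the closedness of $N$ can be read from the table. For closedness use Lemmas 1(a) and 3(a). For ties, Lemma 1(b,d) shows that if a word contains $d$ but not $e$, then a short word does.

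In a body $X_1\circ\dots\circ X_m$ with $\circ\in\{\cdot,\&\}$, every factor is called *exposed* in plain mode. In iterated mode, $X_i$ is *exposed* if some other factor is not nullable (for $\cdot$) or not loose (for $\&$).

**Algorithm 1. GenSOIRE**

*Input:* the table of a language $N$ over $\Sigma=\{a_1,\dots,a_n\}$. *Output:* a SOIRE, or failure. Every returned expression receives a final $?$ if $N$ is nullable.

1. If $n=1$, return $a_1^+$ if $N$ is closed and $a_1$ otherwise.
2. If $N$ is closed and $c\in N[c,d]$ for all $c,d\in\Sigma$, return $(a_1|\cdots|a_n)^+$.
3. Choose the mode, and take the first $\circ$ in the order $\&,\,|,\,\cdot$ whose graph is disconnected. Let $R$ be a component and $G=\Sigma\setminus R$. For $\cdot$, take the component whose letters precede all others under $\prec$. Fail if there is no such choice.
4. Form the table of an operand $X$ over $R$ as follows, and symmetrically that of $Y$ over $G$.
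   - For $|$: declare $X$ nullable iff $N$ is, and copy the entries for $A\subseteq R$.
   - For $\cdot$ and $\&$: declare $X$ nullable iff $f\in N[a,f]$ for all $a\in R$ and $f\in G$. Declare it loose iff in addition $c\in N[c,d]$ for all $c,d\in R$. These flags determine which operands are exposed. Copy the entries for $A\subseteq R$, keeping only the certified words if $X$ is exposed.
5. Recurse on both tables. Return $(X\circ Y)^+$ if $N$ is closed and $X\circ Y$ otherwise.

**Time Complexity.** A table has $O(n^4)$ entries of bounded size, and there are fewer than $2n$ calls. Hence the algorithm stops in time $O(n^5)$ on every table, whether or not it comes from a SOIRE.

Call $X$ a *section* of $L$ if $X=\{x\in\Sigma(X)^*: uxv\in L\}$ for some words $u,v$. A section of a section is a section.

**Theorem 1.** *Given the table of a SOIRE language $L$, GenSOIRE returns a SOIRE for $L$. The language returned by each recursive call is a section of $L$.*

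The proof needs four lemmas.

**Lemma 5.** *In either mode, the following hold.*

(a) *For every body $s$, the relation $\prec$ is contained in $<_s$, and the certified words of $N[A]$ lie in $s[A]$.*

(b) *If $X_i$ is an exposed factor, then $\prec$ agrees with $<_{X_i}$ on $\Sigma(X_i)$. For small $A\subseteq\Sigma(X_i)$, the certified words of $N[A]$ are exactly the short words of $X_i[A]$.*

(c) *Letters tied through $A$ are not separated by any admissible bipartition of $A$, nor by any body $XY$.*

*Proof.* Parts (a) and (b) are immediate in plain mode, so consider iterated mode.

(a) Atoms of $N[A]$ lie in $s[A]$, which gives the first claim. The second follows from Lemma 1(a).

(b) Let $p<_{X_i}q$, with a witness $x\in X_i[p,q]$ of length at most four. For $\&$, take a lock of a fragment of another factor, as in Lemma 4(c). Then $y_1xy_2$ is a short atom. For $\cdot$, take another factor $X_k$ and a letter $e$ with $X_k[e]$ non-nullable. Then $xe$ or $ex$ is a short atom. So $p\prec q$. The rest follows from (a), Lemma 1(a) and $N[A]\approx X_i[A]^+$.

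(c) Let $d,e,f$ be as in the definition of a tie. The word $f$ and a shortest word $w$ containing $d$ are certified. If $d$ and $e$ are separated, take the side of $e$ from $f$ and the other side from $w$. Every resulting mix is short and contains $d$ but not $e$, so it is not in $N[A]$. This excludes admissibility. It also excludes a body $XY$ separating them, since by (a) one such mix would lie in $X[A]Y[A]$. ∎

We will use the following transfer principle.

> (T) Let $Z$ be a SOIRE with a mode, and suppose $Z[A]\approx N[A]$ for all small $A\subseteq\Sigma(Z)$. If all words certified for $Z$ are certified for $N$, then every $\&$-link of $Z$ is an $\&$-link of $N$. The condition on certified words holds when both modes are iterated, because the relation $\prec$ of $Z$ is then contained in that of $N$.

**Lemma 6.** *Let $N\not\approx\Sigma^+$, and let $\{R,G\}$ be a bipartition of $\Sigma$. In either mode, $N$ has a body $X\&Y$ with $\Sigma(X)=R$ and $\Sigma(Y)=G$ iff no $\&$-link joins $R$ to $G$.*

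*Proof.* Given such a body, Lemma 5(a) shows that the induced bipartitions of small sets are admissible. So no link crosses.

For the converse, call $R$ and $G$ colours, and assume that linked letters have the same colour. By Lemma 5(c), so do tied letters. We use induction on $|\Sigma|$, treating iterated mode first for each size. Outside Case 1, fix a body $X_1\&\cdots\&X_m$ with $m$ as large as possible.

**Case 1: plain mode, $N$ closed.** By (T) and the iterated case, $N\in\{(X\&Y)^+,(X\&Y)^*\}$ with $\Sigma(X)=R$ and $\Sigma(Y)=G$. We claim that if $Y$ is not loose, then $X$ is closed.

Suppose $p\not<_Xq$. Let $x_1,x_2$ be shortest words of $X[p,q]$ containing $p$ and $q$ respectively, so that $x_1x_2\notin X[p,q]$. Take $D$ and a lock from Lemma 4(c), and put $A=\{p,q\}\cup D$.

- If $Y$ is nullable, then $x_1y_1y_2x_2\in N[A]$, whereas $y_1x_1x_2y_2\notin N[A]$.
- Otherwise $x_1ex_2e\in N[A]$, whereas $x_1x_2ee\notin N[A]$, because the first round must contain $e$.

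In both cases the words are short, and the second arises from the first by swapping adjacent letters of different colours. Some swap leads out of $N[A]$, and its two letters are linked. This contradiction proves the claim, and the symmetric claim follows in the same way.

Since $N\not\approx\Sigma^+$, the operands are not both loose. If one is loose, it is closed by the claim, and Lemma 1(c) lets us replace the other by its iteration. So we may assume that both are closed. Then $X\&Y$ is closed and is a plain body.

**Case 2: iterated mode, $m=1$.** There is a body $UV$ or $U|V$. By Lemma 1(c), we may assume in the first form that $U$ and $V$ are not both nullable.

*2.1. The body is $UV$.* Up to reversal, $U$ is not nullable. Take $b\in\Sigma(U)$ with anchor $e$, take $d\in\Sigma(V)$, and let $xd$ be the atom of $N[b,e,d]$ from Lemma 4(a). Consider a bipartition separating $b$ from $d$.

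If $e$ is on the side of $b$, then $dx$ is a mix, but no word starts with $d$. Otherwise $edb$ is a mix, but the round containing its $b$ could not contain $e$. So $b$ and $d$ are linked. As they were arbitrary, $\Sigma$ has one colour, a contradiction.

*2.2. The body is $U|V$.* Some letter $c$ is not a word of $N$, say $c\in\Sigma(U)$. Let $d$ be its partner in $U$, and let $b\in\Sigma(V)$. Since $b\in N[c,d,b]$, the letters $c,d$ are tied through $\{c,d,b\}$. The bipartition $\{c,d\},\{b\}$ is not admissible either: mixing the atom $cd$ or $dc$ with $b$ gives $cbd$ or $dbc$, which is not in the fragment. So $c$ is linked to every letter of $V$.

Say $c\in G$, so that $\Sigma(V)\subseteq G$ and $R\subseteq\Sigma(U)$. The same argument applies to every letter that is not a word of $N$. Therefore all letters of $R\cup\Sigma(V)$ are words of $N$.

By (T) and induction, $U^+$ has an iterated body $X\&Y$ with $\Sigma(X)=R$. The letters of $R$ are words of $X\&Y$, so they lie in $X$ and $Y$ is nullable. If $X$ were not nullable, choose $e$ with $X[e]$ non-nullable. Then $c$ and $e$ would be tied through $\{c,e,b\}$, although their colours differ. So $X$ is loose, and $U$ and $N$ are nullable.

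It follows that $N=(X\&(Y|V))^+$. Indeed, the right side contains $U$ and $V$, while $X\&Y\subseteq U^+\subseteq N$ and $X\&V\subseteq(R\cup\Sigma(V))^*\subseteq N$. This is the required body.

**Case 3: iterated mode with $m\ge2$, or plain mode with $N$ not closed.** It suffices to show that each $\Sigma_i=\Sigma(X_i)$ has one colour, since the factors can then be grouped by colour. Suppose $\Sigma_i$ has both. For $m\ge2$ we first exclude two situations, using a letter $f$ of another factor.

(α) *$X_i^+=\Sigma_i^+$.* Take distinct $a,b\in\Sigma_i$. By Lemma 2, $X_i[a,b]=X_i\cap\{a,b\}^*$, which is not nullable. So $af$ and $bf$ are certified in $N[a,b,f]$, and $f\notin N[a,b,f]$. Under any bipartition separating $a$ from $b$, the word $f$ is a mix of these two. Hence all letters of $\Sigma_i$ are linked, a contradiction.

(β) *$X_i^+=(U\&V)^*$ with $U$ not nullable.* Take $b\in\Sigma(U)$ with anchor $e$, and $d\in\Sigma(V)$. As $X_i$ is nullable, $f\in N[b,e,d,f]$. Every word of this fragment containing $b$ or $d$ contains $e$. So $b$ and $d$ both have the colour of $e$. As they were arbitrary, we again have a contradiction.

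*3.1. $X_i$ is not exposed.* The other factors are loose, so $X_i$ is not, because $N\not\approx\Sigma^+$. Together with (α), this gives $X_i^+\not\approx\Sigma_i^+$. By (T) and induction, $X_i^+$ has an iterated body $U\&V$. If $X_i^+=(U\&V)^+$, Lemma 1(c) lets us replace $X_i$ by $U\&V$, contrary to the choice of $m$. Otherwise we are in (β).

*3.2. $X_i$ is exposed and closed.* Then $m\ge2$. We have $X_i\ne\Sigma_i^+$ by (α), and $X_i\ne\Sigma_i^*$ because $\Sigma_i^*$ is an interleaving. By Lemma 5(b), (T) and induction in plain mode, $X_i\in\{U\&V,(U\&V)^?\}$. This contradicts either the choice of $m$ or (β).

*3.3. $X_i$ is exposed and not closed.* Then $X_i\in\{U\circ V,(U\circ V)^?\}$. The choice of $m$ and (β) exclude $\circ=\&$. Take $p\in\Sigma(U)$ and $q\in\Sigma(V)$, so that $qp\notin X_i[p,q]$. Let $x,x'$ be shortest words of $X_i[p,q]$ containing $p$ and $q$ respectively.

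In iterated mode, take $D$ and a lock from another factor by Lemma 4(c). In plain mode, let $D,y_1,y_2$ be empty. The words $y_1xy_2$ and $y_1x'y_2$ are certified in $N[\{p,q\}\cup D]$. Any bipartition separating $p$ from $q$ makes $y_1qpy_2$ a mix of them, and this word is not in the fragment. So all such $p,q$ are linked, a final contradiction. ∎

**Lemma 7.** *In the mode used by the algorithm, no $|$-link joins the operands of a body $X|Y$. Conversely, if no $|$-link crosses a bipartition $\{R,G\}$, then $(N\cap R^*)\,|\,(N\cap G^*)$ is a body whose operands have alphabets $R$ and $G$.*

*Proof.* The first claim is Lemma 5(a). For the converse in plain mode, every word has one colour, and Lemma 1(d) applies. In iterated mode it suffices to show that every atom has one colour. We use induction on $|\Sigma|$, the case of one letter being trivial. Take a body $U\circ V$.

1. *The body is a union, or a concatenation of nullable operands.* Each atom of $N$ is an atom of $U^+$ or of $V^+$. Their relations $\prec$ are contained in that of $N$, so induction applies.
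2. *The operator is $\cdot$ or $\&$, and an operand is not nullable.* Lemma 4(a) links every letter of $U$ to every letter of $V$. So there is only one colour.
3. *The body is $U\&V$ with both operands nullable.* Let $c$ be a letter of one operand that is not a word of it. Together with its partner it gives a lock, and for each letter $b$ of the other operand, the atom $y_1by_2$ links $c$ to $b$. If both operands have such a letter, there is only one colour. If neither has, all atoms are letters.

   Otherwise, say $V$ is loose, and let $w$ be an atom with $|w|\ge2$. It contains a letter $c$ that is not a word of $N$, and $c\in\Sigma(U)$. The projection of $w$ to $\Sigma(U)$ is an atom of $U^+$, since otherwise Lemma 1(c) would split $w$. By induction this projection has the colour of $c$, and so do all letters of $V$. ∎

**Lemma 8.** *Suppose that, in the mode used by the algorithm, $N$ has no body $X\&Y$ or $X|Y$. Let $X_1\cdots X_m$ be a body with $m$ as large as possible. Then $m\ge2$, the components of the $\cdot$-graph are the sets $\Sigma(X_i)$, and $\prec$ orders them by index.*

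*Proof.* There is a body $UV$, so $m\ge2$. In iterated mode some $X_k$ is not nullable, by Lemma 1(c).

Let $a\in\Sigma(X_i)$ and $b\in\Sigma(X_j)$ with $i<j$. By Lemma 5, they are not tied and $b\not\prec a$. Also $a\prec b$. This is clear in plain mode, and it follows from Lemma 4(a) if $k\in\{i,j\}$. Otherwise choose $e$ with $X_k[e]$ non-nullable; then $a,b,e$, written in the order of their factors, form an atom. So no link joins different factors.

Now let $X_i\in\{t,t^?,t^+,t^*\}$ with $t=U\circ V$. We connect any $b\in\Sigma(U)$ to any $d\in\Sigma(V)$.

1. *$X_i$ is exposed.* Apply Lemma 5(b). If $X_i$ is closed or $\circ=\&$, both $b\prec d$ and $d\prec b$ hold. If $X_i$ is not closed and $\circ$ is union, neither holds. In the remaining case, the choice of $m$ gives $X_i=(UV)^?$ with an operand, say $U$, not nullable. Take an anchor $e$ of $b$ in $U$ and a letter $f$ of another factor. Each of $b,d$ equals $e$ or is tied to it through $\{b,e,d,f\}$.
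2. *$X_i$ is not exposed.* It is the only non-nullable factor, so $X_i\in\{t,t^+\}$. By Lemma 1(c), replacing it by $t$ gives a body. The choice of $m$ excludes concatenation for $\circ$. For union, neither order holds, by Lemma 5(a). For interleaving, both hold, by Lemma 4(a). ∎

*Proof of Theorem 1.* We use induction on the alphabet of the current language $N$. Steps 1 and 2 are correct by Lemma 3(a,c), and afterwards $N\not\approx\Sigma^+$. By Lemmas 6–8, Step 3 succeeds, and $N$ has a body $X\circ Y$ with alphabets $R$ and $G$.

For a union, take $X=N\cap R^*$ and $Y=N\cap G^*$. These are sections of $N$, and they are closed if $N$ is. So their fragments agree with those of $N$ up to $\varepsilon$, and Step 4 is correct.

For the other operators, replace an operand that is not exposed by its iteration. By Lemma 1(c) we still have a body, and nullability and looseness are unchanged. Lemma 3 shows that the two flags in Step 4 are correct. The entries of an exposed operand are correct by Lemma 5(b). An operand that is not exposed is now closed, so its fragments agree with those of $N$ up to $\varepsilon$. Hence the recursive calls receive the correct tables, and Step 5 returns $N$.

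It remains to show that $X$ is a section of $N$; the argument for $Y$ is symmetric. If the mode is plain or $X$ is closed, then $X=\{x\in R^*:xy\in N\}$ for any nonempty $y\in Y$. Otherwise $X$ is exposed in iterated mode. For concatenation, the same equation holds with $y$ a shortest word of the non-nullable $Y$, since $xy$ can have only one round. For interleaving, use a lock of $Y$ and Lemma 4(b). ∎

Three letters would not suffice in Theorem 1. The SOIREs $((a^*|b^*)\&(cd)^?)^+$ and $((a|b)^*\&(cd)^?)^+$ have the same fragments on at most three letters, but only the second contains $cabd$.

## 4 Automata and Samples

### 4.1 Testing an Iteration

Union, concatenation and interleaving over disjoint alphabets have deterministic constructions of at most quadratic size. Iteration is harder, because a word can have several factorizations, as $aba$ does in $(a\&b^?)^+$. We avoid the subset construction by characterizing $K^+$ directly.

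Let $K$ be a SOIRE, and write $<$ for $<_K$. Call two letters *parallel* if their lowest common ancestor in $K$ is an $\&$ that does not lie below a $+$. Swapping adjacent parallel letters preserves membership in $K$: this holds at that ancestor and is inherited through $?$, $|$, $\cdot$ and $\&$.

**Lemma 9.** *If $p\not<q$, $p<c$ and $c<q$, then $c$ is parallel to $q$.*

*Proof.* Let $W$ be the lowest common ancestor of $p$ and $q$. By (1), $W$ is not below a $+$. It is the leaf $p=q$, a union, or a concatenation with $q$ on the left. In each case, $p<c$ and $c<q$ cannot both hold for a letter $c$ of $W$.

So the lowest common ancestor of $c$ with both $p$ and $q$ is a proper ancestor of $W$. It is not below a $+$, and $p<c$ and $c<q$ exclude union and concatenation. ∎

**Lemma 10.** *A language $N\subseteq\Sigma(K)^*$ equals $K^+$ iff the following three conditions hold.*

(V1) *$K\subseteq N$ and $NN\subseteq N$.*

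(V2) *Every word of $N$ that respects $<$ lies in $K$.*

(V3) *Let $uabv\in N$ for letters $a,b$, and suppose that $ua$ and $bv$ are not both in $N$. Then $a<b$, and if $a,b$ are parallel, then $ubav\in N$.*

*Proof.* Let $N=K^+$. Then (V1) is clear and (V2) is Lemma 1(a). In (V3), the displayed letters lie in the same round, which gives both conclusions.

Conversely, (V1) gives $K^+\subseteq N$. Suppose $w$ is a shortest word of $N\setminus K^+$. By (V2), it does not respect $<$. Write
$$w=u\,p\,v\,q\,z,\qquad p\not<q,$$
with $p$ as late as possible and then $q$ as early as possible. Thus $vqz$ respects $<$, and each letter $c$ of $v$ satisfies $p<c$ and $c<q$. By Lemma 9, all letters of $v$ are parallel to $q$.

Now move $q$ to the left. Write $v=v_1v_2$ with $v_1$ as short as possible such that $upv_1qv_2z\in N$; the choice $v_1=v$ qualifies. If $v_1$ is empty, the letter before $q$ is $p$, and $p\not<q$. Otherwise that letter is parallel to $q$, and swapping the two leads out of $N$. In either case (V3) gives
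$$upv_1\in N\quad\text{and}\quad qv_2z\in N.$$

The first word is shorter than $w$, so it lies in $K^+$. The second respects $<$, because $v_2qz$ does and $q$ is parallel to all letters of $v_2$. By (V2) it lies in $K$. Moving $q$ back gives $v_2qz\in K$. Hence $w=(upv_1)(v_2qz)\in K^+$, a contradiction. ∎

**Lemma 11.** *Given a SOIRE $K$, a DFA for $K$ and a DFA for a language $N\subseteq\Sigma(K)^*$, one can in polynomial time either confirm that $N=K^+$ or find a word on which they differ.*

*Proof.* We first need a small DFA for the words that respect $<$. For such a word $u$, let
$$F(u)=\{b: a<b\text{ for every letter }a\text{ of }u\}.$$
These sets and a sink form a DFA: a letter $b\in F(u)$ leads to $F(u)\cap F(b)$, and any other letter leads to the sink.

We claim that $F(u)$ is the alphabet of a nonempty residual $\{z:\hat uz\in K\}$, for a word $\hat u$ that is nonempty whenever $u$ is. Put $\hat\varepsilon=\varepsilon$. For nonempty $u$, use induction on $K$, writing $u_U,u_V$ for the projections to the operands.

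- For a letter, take $\hat u=u$.
- For $U^+$, take any nonempty word of $U$.
- For $U^?$ or a union, use the operand that contains the letters of $u$.
- For $U\&V$, take $\hat u_U\hat u_V$.
- For $UV$, take $\hat u_U$ if $u_V=\varepsilon$, and otherwise take $x\hat u_V$ for any $x\in U$.

In each case (1) verifies the claim. So there are no more sets $F(u)$ than states in the DFA for $K$.

Conditions (V1) and (V2) are now inclusions of an automaton of polynomial size in a DFA. For (V3), go through all letters $a,b$ and all reachable states of the DFA for $N$, choosing a shortest word $u$ for each state. The suffixes $v$ that violate (V3) are recognized by a product of three copies of that DFA, started after $uab$, $uba$ and $b$. Thus all three conditions reduce to reachability.

A violation supplies at most four words of polynomial length whose membership pattern in $N$ is impossible for $K^+$. Testing these words against the usual nondeterministic automaton for $K^+$ finds one on which the languages differ. ∎

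### 4.2 Translation in Both Directions

We use the following result of Angluin [1]. Suppose that membership queries and equivalence queries, with counterexamples, can be answered for a regular language whose minimal DFA has $m$ states. Then that DFA can be computed in time polynomial in $m$, the alphabet size and the length of the longest counterexample. Every DFA submitted to an equivalence query has at most $m$ states.

**Theorem 2.** *The minimal DFA of a SOIRE $r$ can be computed in time polynomial in $|r|$ and the number $m$ of states of that DFA.*

*Proof.* Compute the table of $r$ by Definition 2 and run *GenSOIRE*. By Theorem 1, every language in the recursion is a section of $r$. It therefore has a DFA with at most $m$ states, obtained by restricting the alphabet and changing the initial and final states.

We compute the minimal DFAs of these languages from the bottom up. The base cases are trivial. Suppose a call returns $N$ with body $K=X\circ Y$, and minimal DFAs for $X$ and $Y$ are known. Their alphabets are disjoint, so we can build a DFA for $K$ with $O(m^2)$ states. If $N$ is not closed, add $\varepsilon$ when needed and minimize.

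If $N$ is closed, then $K^+\approx N$, so $K^+$ has a DFA with at most $m+1$ states. Run Angluin's algorithm for $K^+$. Answer membership queries with the nondeterministic automaton for $K^+$, and equivalence queries by Lemma 11. All conjectures have at most $m+1$ states, so all counterexamples have polynomial length. Finally, add $\varepsilon$ when needed and minimize.

There are fewer than $2|r|$ calls, and each takes polynomial time. ∎

The dependence on $m$ is necessary, since $a_1\&\cdots\&a_n$ needs at least $2^n$ states.

**Theorem 3.** *Given a DFA $M$, one can decide in polynomial time whether $L(M)$ is defined by a SOIRE, and construct such a SOIRE if it is. Equivalence of a given DFA and a given SOIRE is also decidable in polynomial time. For nondeterministic automata, definability by a SOIRE is PSPACE-hard.*

*Proof.* Let $M$ have $m$ states, and discard the letters that occur in no accepted word. To compare $M$ with a SOIRE $r$, run the algorithm of Theorem 2 for the time it would need if the minimal DFA of $r$ had at most $m$ states. If it does not finish, the languages differ. Otherwise compare the two DFAs.

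To decide definability, compute the table of $L(M)$. This takes polynomial time, because sufficiency of an alphabet and membership in $\pi_A(L(M)\cap B^*)$ are reachability questions. Run *GenSOIRE*, and accept iff it returns an expression equivalent to $M$. An accepted language is clearly definable, and every definable language is accepted by Theorem 1.

For hardness, we reduce from universality of a nondeterministic automaton for $L\subseteq\{a,b\}^*$, which is PSPACE-hard [15]. Put
$$L'=Lc^*\cup\{a,b\}^*(cc)^*.$$
If $L$ is universal, then $L'=(a|b)^*c^*$. Otherwise take $w\in\{a,b\}^*\setminus L$, so that $wcc\in L'$ and $wc\notin L'$.

Suppose a SOIRE defines $L'$. By (1), $c$ lies below a $+$ but shares no $+$ with $a$ or $b$. So the largest subexpression with alphabet $\{c\}$ denotes $c^+$ or $c^*$ and is not below a $+$. Then $wcc\in L'$ implies $wc\in L'$, a contradiction. ∎

Deterministic regular expressions, which are the content models of DTDs, can be turned into DFAs in polynomial time [5]. So Theorem 3 also decides in polynomial time whether such a content model can be rewritten as a SOIRE.

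### 4.3 Inference from Positive Samples

**Theorem 4.** *There is a polynomial-time algorithm that maps a finite sample $S$ to a SOIRE containing $S$, with the following property. Every SOIRE language $L$ on $n$ letters has a subset $T(L)$ of $O(n^4)$ words, each of length at most $6n$, such that the output defines $L$ whenever $T(L)\subseteq S\subseteq L$. For these samples the output is descriptive among all SOIREs.*

*Proof.* Run *GenSOIRE* on the table of the finite language $S$. If it fails or its output misses a word of $S$, return $\Sigma(S)^*$. Membership of a word $w$ in a SOIRE is tested in polynomial time by dynamic programming: for each subexpression $U$ and factor $v$ of $w$, record whether $\pi_{\Sigma(U)}(v)\in U$.

Let $B(A)$ be the alphabets of Definition 3 for $L$. For each small $A$ and each short $u\in L[A]$, put into $T(L)$ a word of $L\cap B(A)^*$ that projects to $u$. Add $\varepsilon$ if $L$ is nullable.

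A preimage of any $u\in L[A]$ can be chosen so that no letter occurs more than $\max(1,|u|)$ times. To see this, follow the induction of Lemma 2. Use a shortest available word for each discarded operand of $\cdot$ or $\&$, and only nonempty rounds when splitting a nonempty word. This gives the length bound.

Now let $T(L)\subseteq S\subseteq L$. By Lemma 1(b), $B(A)$ is sufficient for $A$ in $S$. So each deletion made for $L$ in Definition 3 is also made for $S$. Each deletion refused for $L$ is refused for $S$, since $S\subseteq L$. Hence the alphabets $B(A)$ agree, the tables agree, and Theorem 1 applies.

Finally, suppose $S\subseteq L'\subseteq L$ for a SOIRE language $L'$. On the sample $S\cup T(L')$, the output defines both $L$ and $L'$. Therefore $L'=L$. ∎

## 5 Conclusion and Future Work

We have shown that definability by a SOIRE is decidable in polynomial time for DFAs. Translation between SOIREs and their minimal DFAs takes time polynomial in input and output size in both directions, with no restriction on nesting. The reconstruction algorithm also identifies the whole class from positive samples of polynomial size.

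The algorithms have not been implemented, and we have not optimized their polynomial bounds. Theorem 4 guarantees descriptiveness only for samples that contain a characteristic set. A natural next question is whether definability remains tractable when each letter may occur up to $k$ times, for a fixed $k\ge2$. Our use of fragments and parallel letters depends on single occurrence.
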